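# How Few Vectors Can Detect a Characteristic: Guide Matrices and Matroids of Size $O((\log t)^{1/3})$

Claude

*Autonomous unpublished manuscript*

A matrix serves as a guide for a characteristic-dependent linear rank inequality when the lines spanned by its columns violate the inequality in the excluded characteristics. For every integer $t\ge2$ we construct an integer guide with $O((\log t)^{1/3})$ columns. It yields two inequalities in that many variables. One holds exactly over the fields whose characteristic divides $t$, and the other exactly over the remaining fields. We also construct matroids on $O((\log t)^{1/3})$ elements that have exactly these two characteristic sets. For almost all primes $t$ this order is optimal, both for such matroids and for inequalities that hold in characteristic zero and are violated by lines in characteristic $t$. We deduce that $n$-element matroids have $2^{\Theta(n^3)}$ different characteristic sets.

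**Keywords:** Linear rank inequality, guide matrix, matroid, characteristic set.

**Subject Classification:** 68P30, 05B35

## 1 Introduction

Linear rank inequalities bound the rates of linear network codes, and some of them hold only in certain characteristics. Blasiak, Kleinberg and Lubetzky [3] derived such inequalities from the Fano and non-Fano matroids. Further families appear in [5, 6, 15].

Peña and Sarria [16] turned this approach into a method. From a binary matrix whose rank drops in the characteristics dividing $t$, they obtain one inequality for these characteristics and one for the others. With $n$ variables, their explicit family reaches $t=\lfloor (n-1)/2\rfloor-1$. No choice of binary matrix takes their method to a prime larger than $n^{n/2}$, because that prime must divide a nonzero minor. We ask how far one can go with an arbitrary guide.

The counterexample supplied by a guide is a list of lines, so this is also a question about matroids. By results of Rado, Vámos, Reid and Kahn, the characteristic sets of matroids are the finite sets of primes and the cofinite sets containing $0$; see [9] and [13, §6.8]. Brylawski [4] forced a given prime $p$ with $O(\log p)$ points in a plane. Bell, Funk, Kim and Mayhew [2] studied the number $c(n)$, the maximum over representable $n$-element matroids of the least positive characteristic that admits a representation. Their lower bound is exponential in $n$, and their upper bound is doubly exponential in a power of $n$. Nelson [12] proved that there are at most $2^{n^3/4}$ representable matroids on $n\ge12$ elements. Hence $n$ elements cannot single out more primes than that.

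**Organization of the work and contributions.** We show that this counting bound is attained up to a constant factor in the exponent. The results are stated in subsection 2.1 and proved in subsections 2.2–2.4.

- Theorem 3 produces a pair of inequalities in $n$ variables, with counterexamples made of lines, for every $t\le 2^{\Omega(n^3)}$.
- Theorem 6 encodes any integer polynomial of dense bit size $L$ in a matroid on $O(L^{1/3})$ elements. Over infinite fields, the matroid is representable exactly when the polynomial has a zero. This gives the two characteristic sets above and the bound $c(n)\ge2^{\Omega(n^3)}$.
- Theorem 8 shows that the range in Theorem 3 has the best possible exponent, up to a constant factor, for counterexamples made of lines. The same holds in each dimension $d\ge13$ when $n/d$ exceeds an absolute constant.

The method of [16] spends one variable on each column of a binary matrix. Our main step spends one variable on a whole binary matrix.

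## 2 Entropy, Matroids and Guides

Fields may be finite or infinite, and vector spaces have finite dimension. Characteristic $0$ divides no positive integer. Logarithms have base $2$, and all implied constants are absolute.

For subspaces $X_j$ of a vector space, put $X_S=\sum_{j\in S}X_j$ and $\mathrm H(X_S)=\dim X_S$. In the usual notation of information theory, $\mathrm I(A;B)=\dim (A\cap B)$ and $\mathrm H(A\mid B)=\operatorname{codim}_A(A\cap B)$. We use the elementary bounds

$$
\begin{aligned}
\mathrm H(A\mid C)&\le \mathrm H(A\mid B)+\mathrm H(B\mid C),\\
\mathrm H(A+A'\mid B+B')&\le \mathrm H(A\mid B)+\mathrm H(A'\mid B'),\\
\mathrm H(A\mid B\cap C)&\le \mathrm H(A\mid B)+\mathrm H(A\mid C).
\end{aligned}\tag{1}
$$

**Definition 1.** An inequality $\sum_S\alpha_S\mathrm H(X_S)\ge0$ *holds over* $\mathbb F$ if all subspaces $X_1,\dots,X_n$ of all $\mathbb F$-vector spaces satisfy it. The *characteristic set* of a matroid consists of the characteristics of the fields over which it is representable. A list of vectors in characteristic $p$ *detects* $p$ if its matroid is not representable in characteristic $0$.

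If an inequality holds in characteristic $0$ and some lines in characteristic $p$ violate it, then vectors spanning these lines detect $p$.

**Definition 2.** A *guide* is a $d\times n$ integer matrix, $d\ge2$, with columns $g_1,\dots,g_n$ of the following kind. The first $d+1$ columns are the unit vectors $e_1,\dots,e_d$ and the all-ones vector $\mathbf 1$. Every later column $g_k$ comes with a nonempty family $\mathcal F_k$ of at most $d$ subsets of $[k-1]$ such that, over every field,

$$
\langle g_k\rangle=\bigcap_{S\in\mathcal F_k}\langle g_j:j\in S\rangle. \tag{2}
$$

### 2.1 Producing inequalities and matroids: how small a guide can be

Attach a variable $X_k$ to each column of a guide. Write $A_i=X_i$ for $i\le d$, $A_{-i}=A_{[d]-i}$ and $C=X_{d+1}$. Define

$$
\begin{aligned}
\nabla={}&\mathrm H(C\mid A_{[d]})+\sum_{i=1}^d\big[\mathrm I(A_i;A_{-i})+\mathrm I(C;A_{-i})+\mathrm H(A_i\mid C,A_{-i})\big]\\
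&+\sum_{k>d+1}\ \sum_{S\in\mathcal F_k}\mathrm H(X_k\mid X_S).
\end{aligned}
$$

**Theorem 3.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $m,r\ge1$, $q\ge2$ and $2\le t<q^{m^2r}$ be integers. Then there is a guide with $d=2m+11$ rows and $n\le\kappa(mq+r)$ columns whose last column is $e_1-te_2$. For this guide:*

*(i) Over every field whose characteristic divides $t$,*
$$\mathrm H(X_n\mid A_1)\le(d+1)^n\,\nabla .$$

*(ii) Over every field whose characteristic does not divide $t$,*
$$\mathrm I(X_n;A_1)\le(d+1)^n\,\nabla .$$

*Each inequality fails over every other field $\mathbb F$, at the lines $X_k=\langle g_k\rangle\le\mathbb F^d$.*

**Corollary 4.** *Every $t\ge2$ has such a pair of inequalities in $O((\log t)^{1/3})$ variables. Moreover, there is an absolute $\eta>0$ such that, for $d\ge13$ and $n\ge16\kappa^2d$, every $t$ with*
$$2\le t\le 2^{\eta\, nd^2\log(n/d)}$$
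*has such a guide with at most $d$ rows and at most $n$ columns.*

*Proof.* For the first statement take $q=2$ and $r=m=\lfloor(\log t)^{1/3}\rfloor+1$. For the second take
$$m=\Big\lfloor \frac{d-11}2\Big\rfloor\ge \frac d{14},\qquad r=\Big\lfloor \frac n{2\kappa}\Big\rfloor\ge \frac n{4\kappa},\qquad q=\Big\lfloor \frac n{2\kappa d}\Big\rfloor\ge\sqrt{\frac nd}.\qquad\square$$

**Example 5.** Let $p<2^{m^3}$ be prime, and take $q=2$, $r=m$. The construction cuts the binary expansion of $p$ into $m$ binary matrices of order $m$, and stores each of them with one new column. Modulo $p$, the $O(m)$ columns of the guide violate (ii). Their matroid therefore has characteristic set $\{p\}$.

The matroid of a guide may change from one prime to another. Sets of several primes thus require a second construction. It is a quantitative version of Mac Lane's encoding of algebraic equations by matroids [11].

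**Theorem 6.** *Let $f\in\mathbb Z[z_1,\dots,z_s]$, $s\ge0$, and let $N_0\ge1$ and $N_1,\dots,N_s\ge2$ be integers. Suppose that $f$ has degree less than $N_i$ in $z_i$ and coefficients of absolute value less than $2^{N_0}$. Put $L=N_0N_1\cdots N_s$. There is a matroid $M$ on $O(L^{1/3})$ elements such that:*

*(i) If $M$ is representable over $\mathbb F$, then $f$ has a zero in $\mathbb F^s$.*

*(ii) If $\mathbb F$ is infinite and $f$ has a zero in $\mathbb F^s$, then $M$ is representable over $\mathbb F$.*

**Corollary 7.** *For every $t\ge2$, each of the sets $\{p:p\mid t\}$ and $\{0\}\cup\{p:p\nmid t\}$ is the characteristic set of a matroid on $O((\log t)^{1/3})$ elements. For almost all primes $t$, both sets require $\Omega((\log t)^{1/3})$ elements. For large $n$, the $n$-element matroids have $2^{\Theta(n^3)}$ different characteristic sets, and $c(n)\ge2^{\Omega(n^3)}$.*

Here "almost all" means all but $o(\pi(x))$ of the primes up to $x$.

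*Proof.* Apply Theorem 6 to $f=t$ and to $f=tz_1-1$. After adding loops, every prime up to $2^{\Omega(n^3)}$ is the only characteristic of some $n$-element matroid. Chebyshev's estimates then give the lower bounds on $c(n)$ and on the number of characteristic sets. By [12, Theorem 1.1], at most $2^{n^3/4}$ nonempty characteristic sets occur on $n\ge12$ elements. This gives the remaining assertions. $\square$

**Theorem 8.** *For $1\le d\le n$, at most $2^{O(nd^2\log(2n/d))}$ primes can be detected by $n$ vectors in dimension $d$.*

**Corollary 9.** *For $d\ge13$ and $n\ge16\kappa^2d$, the least prime that cannot be detected by $n$ vectors in dimension $d$ is $2^{\Theta(nd^2\log(n/d))}$. For almost all primes $p$, the least number of variables in an inequality that holds in characteristic $0$ and is violated by lines in characteristic $p$ is $\Theta((\log p)^{1/3})$.*

*Proof.* The first statement follows from Corollary 4, Theorem 8 and Chebyshev's estimates. For the second, apply Theorem 8 with $d=n=\lfloor\varepsilon(\log x)^{1/3}\rfloor$. If $\varepsilon$ is a small constant, at most $\sqrt x$ primes are detected. Corollary 4 gives the matching upper bound. $\square$

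### 2.2 Proof of Theorem 3

The proof has three steps: appending columns, reaching $t$, and deriving the inequalities.

**A. Appending columns.** Any nonzero binary vector $e_S=\sum_{i\in S}e_i$ can be appended to a guide, since
$$\langle e_S\rangle=\langle e_i:i\in S\rangle\cap\langle\mathbf 1,e_i:i\notin S\rangle .$$
This is the identity used in [16]. We need one more operation.

A *rule* with *head* $a$ is an integer vector $e_a-\sum_{b\ne a}w_be_b$. We write it as $a\to\sum w_b\,b$. A *program* is a list of rules with distinct heads in which no rule involves the head of an earlier rule.

Given a program and a row $b$ that is not a head, define integers $\lambda_b(i)$ as follows. Put $\lambda_b(b)=1$, and put $\lambda_b(i)=0$ for the other rows that are not heads. Going backwards through the rules $a\to\sum w_i\,i$, put $\lambda_b(a)=\sum w_i\lambda_b(i)$. We call $\lambda_b(a)$ the *weight from $a$ to $b$*.

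**Claim 10.** *Let $J$ be a nonempty set of rows and $a\notin J$. Suppose that, for each $b\in J$, some program made of existing columns has no head in $J$ and has weight $w_b$ from $a$ to $b$. Then the rule $a\to\sum_{b\in J}w_b\,b$ can be appended as a single column.*

*Proof.* Fix $b$ and its program. The rules, together with the unit vectors of the rows that are not heads, form a unitriangular basis. Remove $e_b$ from this basis. Over every field, the remaining columns span the kernel of the functional $e_i\mapsto\lambda_b(i)$.

A vector $x$ supported on $J\cup\{a\}$ lies in this kernel exactly when $x_b=-w_bx_a$. So (2) holds for these $|J|$ sets of columns together with $\{e_i:i\in J\cup\{a\}\}$. This family has at most $d$ members. $\square$

The program may be chosen separately for each $b$. This freedom lets one column carry a whole matrix of digits.

**B. Reaching $t$.** Name the first seven rows $u,v,u',v',u'',v'',*$. A *plain rule* is a rule $a\to\sum_{b\in J}b$ that does not involve $*$. It costs three columns: append $e_a+e_*$ and $e_*+e_J$, and apply Claim 10 to the program they form.

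Call an integer $w$ *stored* if $u\to w\,v$ is a column. Thus $0$ is stored, and $1$ is stored by a plain rule. We use three operations, appending the plain rules in them as needed.

- If $w$ is stored and $a,b\notin\{u,v,*\}$ are distinct, the program $a\to u,\ u\to wv,\ v\to b$ produces $a\to wb$. This costs $O(1)$ columns.
- Hence a rule $a\to\sum_{b\in J}w_bb$ with stored coefficients, avoiding $u,v,*$, costs $O(|J|)$ columns. Produce each rule $a\to w_bb$ and apply Claim 10.
- If $w,w'$ are stored, produce $u'\to wv'$ and $u''\to w'v''$. Together with $u\to u'+u''$, $v'\to v$ and $v''\to v$, they store $w+w'$. Together with $u\to u'$, $v'\to u''$ and $v''\to v$, they store $ww'$. Each operation costs $O(1)$ columns.

Name the remaining $2m+4$ rows $a_0,a_1,z,h,f_0,\dots,f_{m-1},y_0,\dots,y_{m-1}$. Store $0,1,\dots,q$ and $q^2,\dots,q^m$. Then append the rules

$$
\begin{gathered}
a_0\to q^ma_1+z,\qquad a_1\to q^ma_0+z,\qquad z\to\sum_{s}q^sf_s,\\
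f_s\to\delta\,h\quad(0\le s<m,\ 0\le\delta<q),\qquad h\to\sum_i y_i .
\end{gathered}
$$

So far we have used $O(mq)$ columns.

Write $t=\sum_{i<m}t_iq^{mri}$ with $0\le t_i<q^{mr}$, and put $t_{ij}=\lfloor t_i/q^{m(r-j)}\rfloor$. Then $t_{i0}=0$ and $t_{ir}=t_i$. There are digits $0\le\delta_{ijs}<q$ with
$$t_{i,j+1}=q^mt_{ij}+\sum_{s<m}\delta_{ijs}q^s .$$

Read the subscript of $a_j$ modulo $2$, and let $R_j$ be the rule $a_j\to\sum_it_{ij}y_i$. The rule $R_0$ is a unit vector. Suppose that $R_j$ is a column. For each $i$, the program

$$
a_{j+1}\to q^ma_j+z,\quad R_j,\quad z\to\sum_sq^sf_s,\quad f_s\to\delta_{ijs}h\ \ (s<m),\quad h\to\sum_{i'}y_{i'}
$$

has weight $t_{i,j+1}$ from $a_{j+1}$ to $y_i$. By Claim 10, $R_{j+1}$ costs one column. Thus $r$ columns bring us to $R_r$.

The program $u\to a_r,\ R_r,\ y_i\to v$ now stores $t_i$. Store $q^{mr}$ with at most $r$ products, and then store $t$ with $O(m)$ sums and products by Horner's rule. The last column is $e_1-te_2$, and the total number of columns is $O(mq+r)$.

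**C. Deriving the inequalities.** We compare arbitrary subspaces with a multiple of the guide. The treatment of the first $d+1$ columns follows the technique of [3, 15].

**Claim 11.** *For any subspaces $X_1,\dots,X_n$ of an $\mathbb F$-vector space $V$, there are a vector space $W$ and an injective linear map $\phi:\mathbb F^d\otimes W\to V$ such that the subspaces $Y_k=\phi(g_k\otimes W)$ satisfy $Y_1\le A_1$ and*
$$\sum_{k=1}^n\mathrm H(X_k\mid Y_k)\le(d+1)^n\nabla .$$

*Proof.* Let $A_i'$ be a complement of $A_i\cap A_{-i}$ in $A_i$. The sum of the $A_i'$ is direct. By (1), the subspace $C'=C\cap\bigoplus A_i'$ has codimension at most $\mathrm H(C\mid A_{[d]})+\sum_i\mathrm I(A_i;A_{-i})$ in $C$.

The kernel of the projection $\pi_i:C'\to A_i'$ lies in $C\cap A_{-i}$. Choose a complement of each kernel in $C'$, and let $W$ be the intersection of these complements. Every $\pi_i$ is injective on $W$, and $\operatorname{codim}_CW\le\nabla$.

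Put $\phi(e_i\otimes w)=\pi_iw$. Then $\phi$ is injective, $Y_{d+1}=W$, and $Y_i\le A_i$ for $i\le d$. Moreover,
$$\mathrm H(A_i)\le\mathrm I(A_i;A_{-i})+\mathrm H(C)+\mathrm H(A_i\mid C,A_{-i})\le\dim W+2\nabla .$$
Hence $\epsilon_k:=\mathrm H(X_k\mid Y_k)\le2\nabla$ for $k\le d+1$.

For $k>d+1$, equation (2) gives $Y_k=\bigcap_{S\in\mathcal F_k}Y_S$. By (1),
$$\epsilon_k\le\sum_{S\in\mathcal F_k}\Big(\mathrm H(X_k\mid X_S)+\sum_{j\in S}\epsilon_j\Big)\le\nabla+d\sum_{j<k}\epsilon_j .$$
So $\sigma_k=\nabla+\sum_{j\le k}\epsilon_j$ satisfies $\sigma_k\le(d+1)\sigma_{k-1}$ for every $k\ge1$, and the claim follows. $\square$

If $t=0$ in $\mathbb F$, then $Y_n=Y_1\le A_1$. Hence $\mathrm H(X_n\mid A_1)\le\epsilon_n$, which proves (i).

If $t\neq0$ in $\mathbb F$, then $Y_n\cap Y_1=0$. Hence
$$\mathrm I(X_n;A_1)=\mathrm H(X_n\cap A_1\mid Y_n\cap Y_1)\le\epsilon_n+\epsilon_1,$$
which proves (ii).

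Finally, the lines $X_k=\langle g_k\rangle$ give $\nabla=0$ over every field. The left side of (i) equals $1$ when $t\ne0$, and the left side of (ii) equals $1$ when $t=0$. This proves Theorem 3. $\square$

### 2.3 Proof of Theorem 6

We must keep exponentially many minors from depending on the field. We glue small configurations along a line, so that the matroid is determined by their behaviour in pairs. We then mask the computation so that every pair is generic.

Transcendentals are used to avoid accidental dependencies in [7, 9]. Our masking borrows the sharing idea of private circuits [8] and the finite-difference self-correction of [1].

**A. Configurations glued along a line.** Let $\Lambda$ be a two-dimensional space with basis $o,\iota$. For a scalar $x$, define the points $[x]^+=\langle o+x\iota\rangle$ and $[x]^-=\langle\iota+xo\rangle$. Thus $[x]^-=[1/x]^+$ for $x\neq0$.

Let $Y$ be an $r\times r$ matrix, $r\ge2$. Take a space $E\supset\Lambda$ with basis $\iota,e_1,\dots,e_r$, in which $o=\sum e_i$. The *positive page* of $Y$ consists of the $2r$ vectors
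$$e_1,\dots,e_r,\qquad y_j=\iota+\sum_iY_{ij}e_i\quad(j\le r).$$
The *negative page* is defined with $o$ and $\iota$ exchanged. Together with $o$ and $\iota$, a page is represented by an identity matrix followed by the bordered matrix
$$\widehat Y=\begin{pmatrix}0&\mathbf 1^{T}\\ \mathbf 1&Y\end{pmatrix}.$$

A pair $(I,J)$ of subsets of $[r]$ is *regular* if the submatrix $Y_{IJ}$ is square and nonsingular. Its *value* is
$$x_{IJ}=\mathbf 1^TY_{IJ}^{-1}\mathbf 1=-\det\widehat{Y_{IJ}}\,/\det Y_{IJ}.$$
The empty pair is regular and has value $0$. The *point* of a regular pair is $[x_{IJ}]^\pm$, with the sign of the page. Solving $Y_{IJ}\lambda=\mathbf 1$ shows that this point is the intersection of $\Lambda$ with the span of
$$T(I,J)=\{e_i:i\notin I\}\cup\{y_j:j\in J\}.$$

A *book* consists of $o$, $\iota$ and several pages whose spaces $E$ are independent modulo $\Lambda$.

**Claim 12.** *For given sizes and signs of the pages, the matroid of a book determines, and is determined by, the following data:*

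*(a) which minors of each $\widehat Y$ vanish;*

*(b) which regular pairs on different pages have the same point.*

*Every representation of this matroid, over any field, becomes a book with the same sizes, signs and data after its vectors are rescaled.*

*Proof.* Split a set $Z$ of elements into $Z_0\subseteq\{o,\iota\}$ and its parts $Z_\nu$ on the pages. Then
$$\operatorname{rank}Z=\sum_{\nu\ge1}\dim\frac{\langle Z_\nu\rangle+\Lambda}{\Lambda}+\dim\Big(\langle Z_0\rangle+\sum_{\nu\ge1}\big(\langle Z_\nu\rangle\cap\Lambda\big)\Big).$$
Data (a) amount to the matroids of the single pages together with $o,\iota$. They determine the first sum. They also tell whether $\langle Z_\nu\rangle\cap\Lambda$ is $0$, $\Lambda$, $\langle o\rangle$, $\langle\iota\rangle$ or some other point.

In the last case, say on a positive page, take a maximal independent subset of $Z_\nu$, add $\iota$, and extend to a basis $T(I,J)\cup\{\iota\}$ of $E$. This choice can be made using (a) alone, and the point in question is that of $(I,J)$. So (a) and (b) determine all ranks. Conversely, the ranks of the sets $T(I,J)\cup T(I',J')$ determine (b).

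In any representation, fix the vectors of $o$ and $\iota$. On a positive page, the matroid determines the supports of $o$ and of the $y_j$ in the basis $\iota,e_1,\dots,e_r$. Rescale the $e_i$ so that $o=\sum e_i$, and rescale the $y_j$ so that their $\iota$-coordinates are $1$. Negative pages are treated symmetrically. The total rank forces the pages to be independent modulo $\Lambda$. $\square$

**B. Two kinds of blocks.** A *block* is a book with one or two pages. It has *inputs* and an *output*, which together are its *ports*. Each port has a sign and is the value of a designated regular pair.

A *sum block* with inputs $x_1,\dots,x_r$, $r\ge2$, is the page of $\operatorname{diag}(1/x_1,\dots,1/x_r)$, of either sign. This is essentially the familiar spike [13]. The values of its regular pairs are the subset sums of the inputs. Its output is $\sum x_i$, and all its ports have the sign of the page.

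A *form block* of order $m$ depends on a binary array $b=(b_{ijl})_{i,j,l\le m}$. It has positive inputs $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$ and negative inputs $w_1,\dots,w_m,v_2,\dots,v_{2m}$. Let $Q$ be the $m\times m$ matrix with entries
$$Q_{ij}=v_{i+j}+\sum_lb_{ijl}w_l. \tag{3}$$
One page of the block is the negative sum page of all the $w_l$ and $v_k$. The other is the positive page of
$$
Y=\begin{pmatrix}Q&D_\alpha^{-1}\\ D_\beta^{-1}&0\end{pmatrix},\qquad\text{with}\qquad Y^{-1}=\begin{pmatrix}0&D_\beta\\ D_\alpha&-D_\alpha QD_\beta\end{pmatrix},
$$
where $D_\alpha=\operatorname{diag}(\alpha_i)$ and $D_\beta=\operatorname{diag}(\beta_j)$. The inputs $\alpha_i,\beta_j$ are the values of the $1\times1$ submatrices $(1/\alpha_i)$, $(1/\beta_j)$. The output is positive and is the value of the whole matrix:
$$F_b(\alpha,\beta,w,v)=\sum_i\alpha_i+\sum_j\beta_j-\sum_{i,j}\alpha_iQ_{ij}\beta_j .$$
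The block has $O(m)$ elements, while $F_b$ depends on $m^3$ arbitrary bits.

**Claim 13.** *Let the inputs of a block be algebraically independent over $\mathbb F$.*

*(a) The matroid of the block does not depend on $\mathbb F$.*

*(b) The value of a nonempty regular pair is not in $\mathbb F$. If it lies in $\mathbb F(x)$ for a port $x$, then its point is the point of $x$. The pairs for which this happens do not depend on $\mathbb F$.*

*(c) In every book with this matroid, over any field, the values of the designated pairs are nonzero. The output is the sum of the inputs for a sum block, and $F_b$ of the inputs for a form block.*

*Proof.* We first treat the Hankel matrix $Q^0=(v_{i+j})$. Every minor of $\widehat{Q^0}$ other than the zero corner is nonzero. Indeed, a single border entry is $1$, and a $2\times2$ minor containing the corner is $-1$. In any other nonempty minor, the variable of highest index occurs exactly once, at the bottom right. Its cofactor is nonzero by induction.

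Let $v_{k_1},\dots,v_{k_\rho}$ be the diagonal of a square submatrix $Q^0_{IJ}$. Order monomials lexicographically, with higher indices dominating. The same induction gives the leading monomials
$$v_{k_1}v_{k_2}\cdots v_{k_\rho}\ \text{ for }\det Q^0_{IJ},\qquad v_{k_2}\cdots v_{k_\rho}\ \text{ for }\det\widehat{Q^0_{IJ}}. \tag{4}$$

Next we show that, on each page,

$$\text{a minor of }\widehat Y\text{ is nonzero if and only if it has a transversal of nonzero entries.}\tag{5}$$

Call an entry *simple* if it is a diagonal entry of a sum page, of $D_\alpha^{-1}$ or of $D_\beta^{-1}$. The simple entries of a page are independent variables. Given a transversal, consider the coefficient in the minor of the product of its simple entries. Up to sign, this is the minor obtained by deleting their rows and columns and setting the other simple entries to zero.

In that minor, every row or column of $Y$ outside $Q$ retains only its border entry. Expanding along these rows and columns leaves an empty minor, or a minor of $\widehat Q$ other than the corner. The latter is nonzero already at $w=0$. This proves (5), the converse implication being obvious.

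By (5), the value of a nonempty regular pair is nonzero: replace one entry of a transversal of $Y_{IJ}$ by two border entries. The value is homogeneous of degree $-1$ in the entries of $Y$, so it is not in $\mathbb F$.

Note also that a nonconstant element of $\mathbb F(x)$ involves every input that $x$ involves. Otherwise $x$ would be algebraic over the field generated by the other inputs. In particular, a nonconstant element of $\mathbb F(F_b)$ involves all the $\alpha_i$ and $\beta_j$.

These observations settle (b) for sum pages and for pairs with $|I|=1$. The point of an entry $Q_{ij}$ is $[Q_{ij}]^-$. It equals the point of exactly one regular pair of the sum page, namely the subset sum (3), whatever $\mathbb F$ is.

It remains to consider a regular pair with $|I|\ge2$ on the positive page of a form block. Its value $x_{IJ}$ can lie in $\mathbb F(F_b)$ only if $Y_{IJ}$ contains all simple entries, that is, only if $Y_{IJ}=Y$. We show that $x_{IJ}$ is neither a function of a single input nor the reciprocal of a subset sum of the $w_l,v_k$.

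*Case 1: $Y_{IJ}$ is not a submatrix of $Q$.* By symmetry, suppose that it uses the column whose only nonzero entry is $1/\alpha_i$. Let $y^T$ be the rest of the row of this entry in $Y_{IJ}$. Deleting that row and column leaves a nonempty nonsingular matrix $Y'$, and
$$x_{IJ}=\mathbf 1^TY'^{-1}\mathbf 1+\alpha_i\big(1-y^TY'^{-1}\mathbf 1\big).$$
Neither $Y'$ nor $y$ involves $\alpha_i$. The first summand is nonconstant, as shown above. The coefficient of $\alpha_i$ equals
$$\det\begin{pmatrix}1&y^T\\ \mathbf 1&Y'\end{pmatrix}\Big/\det Y',$$
which is nonzero by (5). So $x_{IJ}$ involves $\alpha_i$ and at least one other input.

*Case 2: $Y_{IJ}=Q_{IJ}$.* By homogeneity, either possibility would make $\ell=1/x_{IJ}$ a linear form in $v,w$. Setting $w=0$ gives
$$\det Q^0_{IJ}=-\ell(v,0)\,\det\widehat{Q^0_{IJ}}.$$
By (4), the highest index of a variable in $\ell(v,0)$ is $k_1$. Reversing the order of the rows, columns and variables of $Q^0$ shows that the lowest index is $k_\rho$. Since $\rho\ge2$, we have $k_1<k_\rho$, a contradiction.

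This proves (b). It also shows that the data of Claim 12 do not depend on $\mathbb F$, which is (a).

For (c), consider any book with the same data. Its matrices have the same supports, and the designated values are nonzero because the bordered minors are. The coincidences between the two pages of a form block force (3). The formula for $Y^{-1}$ then gives the output. The case of a sum block is immediate. $\square$

**C. A short system of equations.** A *system* has unknowns, each labelled positive or negative, and a distinguished positive unknown $g$. Its equations are of two kinds:

- linear equations, homogeneous with coefficients $\pm1$, in one to three distinct unknowns of the same sign;
- form equations $y=F_b(\mathbf x)$, where $y$ and the entries of $\mathbf x$ are unknowns with the signs of the corresponding ports. Repetitions are allowed here.

A *solution* is required to have $g\ne0$. The *size* of a system is the number of unknowns and linear equations, plus the sum of the orders of its form equations. Multiplying the positive unknowns by $\lambda\ne0$ and the negative ones by $1/\lambda$ preserves solutions. So we may normalize $g=1$.

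**Claim 14.** *There is a system of size $O(L^{1/3})$ that has a solution over a field if and only if $f$ has a zero over that field.*

*Proof.* Take $g=1$. Linear equations provide zeros, copies, sums and differences. A form equation with $v=0$, together with $O(m)$ linear equations, expresses
$$y=\sum_{i,j,l}b_{ijl}\,\alpha_i\beta_jw_l. \tag{6}$$
With $m=1$ and $\alpha_1=\beta_1=g$, this equates a negative unknown with a positive one. So signs can be ignored. With $m=1$ and $w_1=1$, equation (6) provides products.

We now split the monomials of $f$ into three factors, in the manner of baby-step giant-step evaluation [14]. Let $z_0$ stand for $2$. Expanding the coefficients in binary gives $f=f_+-f_-$, where $f_+$ and $f_-$ are sums of distinct monomials from the *box*
$$\{z_0^{a_0}\cdots z_s^{a_s}:0\le a_i<N_i\}.$$
This box has $L$ elements. Put $\mu=\lceil L^{1/3}\rceil$.

A box of size $L'>\mu$ is contained in the product of two boxes of sizes at most $2\mu$ and $2L'/\mu$. To see this, take the first $k$ with $N_0\cdots N_k\ge\mu$. Put $P=N_0\cdots N_{k-1}$ and $e=\lceil\mu/P\rceil$, so that $e\le N_k$ and $\mu\le Pe\le2\mu$. The first box has bases $z_0,\dots,z_k$ and lengths $N_0,\dots,N_{k-1},e$. The second has bases $z_k^e,z_{k+1},\dots$ and lengths $\lceil N_k/e\rceil,N_{k+1},\dots$.

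Apply this splitting at most twice. Every monomial of $f_\pm$ becomes a product of three factors, one from each of three boxes of size at most $4\mu$. All elements of these boxes can be computed with $O(\mu)$ products. Then $f_+$ and $f_-$ are each given by one equation (6) with $m=4\mu$. We impose $f_+=f_-$. Since $s\le\log L$, the total size is $O(\mu)$. $\square$

**D. Hiding the solution.** We turn this system into a list of blocks whose ports are named by symbols. First introduce the following symbols, called *terms*:

- six *shares* $x^{(1)},\dots,x^{(6)}$ for each unknown $x$, with the sign of $x$;
- for each form equation $y=F_b(\mathbf x)$ and each nonempty $\omega\subseteq\{1,2,3,4\}$, the inputs $\mathbf x_\omega$ and output $y_\omega$ of a new form block for $b$;
- one more positive symbol $\gamma$.

Regard an unknown $x$ as an abbreviation for $x^{(1)}+x^{(2)}+x^{(3)}-x^{(4)}-x^{(5)}-x^{(6)}$. The *relations* are the linear equations of the system, the equation $g=\gamma$, and the following equations for each form equation:

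$$\mathbf x_\omega+\mathbf x_{\omega'}=\mathbf x_{\omega\cup\omega'}+\mathbf x\qquad(\text{coordinatewise, for disjoint nonempty }\omega,\omega'),\tag{7}$$

$$y+\sum_{\omega\neq\emptyset}(-1)^{|\omega|}y_\omega=0.\tag{8}$$

After moving terms across, each relation reads $p_1+\dots+p_a=p'_1+\dots+p'_{a'}$. Its terms are distinct and have the same sign, and $3\le a,a'\le 11$.

For each relation, take an $a\times a'$ table of new symbols of that sign. Give row $i$ a sum block whose inputs are the entries of the row and whose output is $p_i$. Give column $j$ a sum block with output $p'_j$ in the same way. All the blocks together have $O(L^{1/3})$ elements.

Now suppose that the system has a solution over $\mathbb F$. We assign to the symbols values in a purely transcendental extension of $\mathbb F$.

1. Let $\gamma$ be an indeterminate, and scale the solution so that $g=\gamma$.
2. Let five shares of each unknown be new indeterminates, and solve for the sixth.
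3. For each form equation, take vectors $\mathbf h_1,\dots,\mathbf h_4$ of new indeterminates. Put $\mathbf x_\omega=\mathbf x+\sum_{i\in\omega}\mathbf h_i$ and $y_\omega=F_b(\mathbf x_\omega)$.
4. In each table, let the entries outside the last row and column be new indeterminates. Solve for the others from the row and column sums.

The last step is consistent because all relations hold. For (8), this follows from the identity
$$\sum_{\omega\subseteq\{1,2,3,4\}}(-1)^{|\omega|}F_b\Big(\mathbf x+\sum_{i\in\omega}\mathbf h_i\Big)=0,\tag{9}$$
which is valid over every field since $\deg F_b\le3$.

**Claim 15.** *The inputs of each block are algebraically independent over $\mathbb F$. Let $K_1,K_2$ be the fields generated over $\mathbb F$ by the inputs of two different blocks. Either the blocks have no common symbol and $K_1\cap K_2=\mathbb F$, or they have exactly one common symbol $x$ and $K_1\cap K_2=\mathbb F(x)$.*

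*Proof.* We use the following fact. If $K_0\subseteq K_1$ and $U$ is algebraically independent over $K_1$, then $K_1\cap K_0(U)=K_0$.

The indicator vectors of two different nonempty sets are linearly independent over every field. Hence the inputs of any two form blocks are jointly algebraically independent over $\mathbb F(\gamma)$. This settles the case of two form blocks.

Any two shares are algebraically independent over the field generated by $\gamma$ and all the $\mathbf h_i$. Together with the previous paragraph, this has two consequences:

- A term that is not a port of a given form block is transcendental over the field of that block.
- Any two distinct terms are algebraically independent over $\mathbb F$. For an input and the output of one block, this holds because $F_b$ involves at least two inputs.

Let $K$ be the field generated over $\mathbb F$ by all terms. In a table with prescribed row and column sums, the entries outside *any* one row and one column form a system of free affine coordinates.

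Consider one or two sum blocks. Since $a,a'\ge3$, each table concerned has a row and a column that are not among these blocks. Choose such a row and column. For each of our blocks, let $p$ be its output and let $U$ consist of its inputs outside the chosen row and column. Then $U$ omits exactly one input, so the field of the block is $\mathbb F(p,U)$. The union of the sets $U$ is algebraically independent over $K$. In particular, the inputs of a sum block are algebraically independent over $\mathbb F$.

For a form block with field $K_1$ and a sum block, there are two cases. If $p$ is a port of the form block, the intersection is $\mathbb F(p)$. Otherwise $\{p\}\cup U$ is algebraically independent over $K_1$, and the intersection is $\mathbb F$.

For two sum blocks, the symbols in $\{p_1,p_2\}\cup U_1\cup U_2$ have algebraically independent values. So the intersection is generated by the common symbols. Blocks from different tables can share only their output. Blocks from the same table can share only the entry at which they cross. $\square$

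Glue all the blocks into one book, and let $M$ be its matroid. We check that $M$ depends neither on $\mathbb F$ nor on the solution.

By Claim 13(a), the data of Claim 12 inside each block are fixed. The points of empty pairs are $\langle o\rangle$ and $\langle\iota\rangle$, and no other pair has either of these points. Suppose that nonempty regular pairs in two different blocks have the same point. Their values are then equal or reciprocal, so both lie in $K_1\cap K_2$. By Claims 15 and 13(b), this happens exactly when both pairs give the point of a common port. That condition is independent of $\mathbb F$ and of the solution. By Claim 12, $M$ is always the same matroid.

If $f$ has no zero over any field, take for $M$ the Vámos matroid, which is not representable. Otherwise $M$ is defined as above and has $O(L^{1/3})$ elements.

To prove (ii), let $f$ have a zero over an infinite field $\mathbb F$. We have represented $M$ over a field of rational functions over $\mathbb F$. Specialize the indeterminates in $\mathbb F$ so that no denominator and no nonzero minor vanishes.

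To prove (i), take a representation of $M$ over $\mathbb F$. By Claim 12 it is a book with the same coincidences. Ports with the same symbol therefore have the same value. By Claim 13(c), every block computes its output correctly, and $\gamma\ne0$. Summing each table by rows and by columns shows that every relation holds.

Define the unknowns from their shares, giving arbitrary values to unknowns that occur in no relation. The linear equations hold, and $g=\gamma\ne0$. Put $\mathbf h_i=\mathbf x_{\{i\}}-\mathbf x$. Then (7) gives $\mathbf x_\omega=\mathbf x+\sum_{i\in\omega}\mathbf h_i$, and comparing (8) with (9) gives $y=F_b(\mathbf x)$. So the system has a solution, and $f$ has a zero in $\mathbb F^s$ by Claim 14. $\square$

### 2.4 Proof of Theorem 8

We use two published results.

*Zero patterns* [12, Theorem 2.1]. Consider $N$ integer polynomials in $\nu$ variables, of degree at most $D$, with coefficients of absolute value at most $1$. If
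$$k>\binom{ND+\nu}{\nu}\big(\log (3k)+ND\log(eN)\big),$$
then they have at most $k$ zero patterns over all fields together.

*Arithmetic Nullstellensatz* [10, Theorem 1]. Consider $s$ integer polynomials in $\nu$ variables, of degree at most $D$, with coefficients of absolute value at most $e^h$. If they have no common complex zero, then the ideal they generate over $\mathbb Z$ contains an integer $a\ne0$ with
$$\ln|a|\le4\nu(\nu+1)D^\nu\big(h+\ln s+(\nu+7)D\ln(\nu+1)\big).$$

Put $B=(en/d)^d$, and fix $1\le r\le d$. Then $n\le B$ and $N=\binom nr\le B$. A representable matroid of rank $r$ on $[n]$ is a zero pattern of the $N$ maximal minors of an $r\times n$ matrix of variables. We have
$$\binom{Nr+nr}{nr}\le\big(e(N/n+1)\big)^{nr}\le B^{O(nd)}.$$
So the first result bounds the number of these matroids by $B^{O(nd)}$.

Suppose that one of them is not representable in characteristic $0$. Its representations correspond to the common zeros of the minors of its nonbases and of the polynomial $1-y\prod\Delta$. Here $y$ is a new variable and $\Delta$ runs over the minors of its bases. These polynomials have no common complex zero, and they satisfy
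$$\nu=nr+1,\qquad s\le B+1,\qquad D\le Br+1,\qquad h\le B\ln (r!).$$
The second result gives an integer $a\ne0$ with $\ln|a|\le B^{O(nd)}$. Every characteristic in which the matroid is representable divides $a$, so there are at most $\log|a|$ such characteristics.

Summing over the matroids and over $r$ gives at most $B^{O(nd)}=2^{O(nd^2\log(2n/d))}$ primes. $\square$

**Remark 16.** Our lower bounds on the number of variables concern counterexamples made of lines. We make no such claim for counterexamples of unrestricted dimension; in that setting the linear rank cone is not even polyhedral from 20 variables on [17]. We also determine neither the constant in $\Theta((\log p)^{1/3})$ nor the order of $c(n)$. Theorem 8 limits how many primes can be detected, and a few of those primes may be much larger than $2^{O(n^3)}$.

## References

[1] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn and D. Ron, Testing Reed–Muller codes, *IEEE Trans. Inform. Theory* 51 (2005).

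[2] J. Bell, D. Funk, B. D. Kim and D. Mayhew, Effective versions of two theorems of Rado, arXiv:1802.10262.

[3] A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, *FOCS* 2011.

[4] T. Brylawski, Finite prime-field characteristic sets for planar configurations, *Linear Algebra Appl.* 46 (1982), 155–176.

[5] N. Das and B. K. Rai, On the dependence of linear coding rates on the characteristic of the finite field, arXiv:1709.05970.

[6] R. Dougherty, E. Freiling and K. Zeger, Characteristic-dependent linear rank inequalities with applications to network coding, arXiv:1401.2507.

[7] D. M. Evans and E. Hrushovski, Projective planes in algebraically closed fields, *Proc. London Math. Soc.* 62 (1991).

[8] Y. Ishai, A. Sahai and D. Wagner, Private circuits: securing hardware against probing attacks, *CRYPTO* 2003.

[9] J. Kahn, Characteristic sets of matroids, *J. London Math. Soc.* 26 (1982).

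[10] T. Krick, L. M. Pardo and M. Sombra, Sharp estimates for the arithmetic Nullstellensatz, *Duke Math. J.* 109 (2001).

[11] S. Mac Lane, Some interpretations of abstract linear dependence in terms of projective geometry, *Amer. J. Math.* 58 (1936).

[12] P. Nelson, Almost all matroids are non-representable, *Bull. London Math. Soc.* 50 (2018); arXiv:1605.04288.

[13] J. Oxley, *Matroid Theory*, second edition, Oxford University Press, 2011.

[14] M. S. Paterson and L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, *SIAM J. Comput.* 2 (1973).

[15] V. Peña and H. Sarria, Characteristic-dependent linear rank inequalities via complementary vector spaces, arXiv:1903.11587.

[16] V. Peña and H. Sarria, How to find new characteristic-dependent linear rank inequalities using binary matrices as a guide, arXiv:1905.00003.

[17] H. Sun, Linear rank cones are not polyhedral, arXiv:2612.07556.
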